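\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bG}{\overline{G}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A short proof of the mean-field limit for heavy ball methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wide neural network trained by the stochastic heavy ball method (SHB) stays close to the solution of a mean-field differential equation. Wu, Kungurtsev and Mondelli proved a quantitative form of this statement for networks with two and three layers, passing through two auxiliary dynamics in each case. We give a short, self-contained proof that treats both architectures together. It consists of \emph{(i)} one discrete Gronwall estimate, which compares SHB directly with its limit, and \emph{(ii)} one elementary moment bound for sums of independent variables. The resulting inequality implies the original one, and the input dimension no longer appears in it. Our construction of the limit also shortens the proof of their global convergence theorem for three-layer networks.
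\end{abstract}

\section{Introduction}

In the mean-field regime, the training of a wide neural network is described by a deterministic evolution that does not depend on the width \citep{mei2018,chizat2018}. To transfer a property of this evolution to an actual network, one needs a non-asymptotic bound on the distance between the two. For stochastic gradient descent (SGD), such bounds were obtained in \citep{mei2018,mei2019,araujo2019,pham2021}.

For SGD with the momentum of \citet{polyak1964}, called the stochastic heavy ball method (SHB), the corresponding bound is the main result of \citet{wu2023}. Their proof goes from the mean-field equation to a finite particle system, then to a deterministic heavy ball iteration, and finally to SHB. The three comparisons are carried out once for two layers and again for three. They rely on a second-order Gronwall inequality, McDiarmid's inequality on a grid of times, a maximal inequality for martingales, and a concentration estimate imported from \citet{pham2021}.

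In this paper, we show that one comparison is enough. We insert the mean-field trajectory into the SHB recursion and measure the error that it makes. This trajectory does not depend on the training samples, so the error reduces to sums of independent variables. Moreover, the error enters the velocity, and the weights only feel its time average. It therefore suffices to bound it at each fixed time. Our contributions are as follows:
\begin{enumerate}
\item We construct the limit by a single contraction argument, as a continuous function of the initial weights (Theorem \ref{thm:exist}), and check that it is the limit considered by \citet{wu2023} (Proposition \ref{prop:embed}).
\item We prove their quantitative bounds for two and three layers (Theorems \ref{thm:2L} and \ref{thm:3L}) without auxiliary dynamics, martingales, or union bounds over time. The proof also removes the dependence on the input dimension.
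\item We deduce their global convergence theorem (Theorem \ref{thm:global}). Here we keep the original strategy, but our construction makes its two longest preparatory lemmas unnecessary.
\end{enumerate}

\textbf{Organization of the paper.} Section \ref{sec:related} reviews earlier work and the ideas borrowed from it. Section \ref{sec:setup} fixes the setting, and Section \ref{sec:limit} introduces the limit. The quantitative bounds are stated in Section \ref{sec:conv} and global convergence in Section \ref{sec:global}. Section \ref{sec:disc} contains final remarks. Complete proofs are given in the appendices.

\section{Related work}\label{sec:related}

\textbf{Two-layer networks.} Coupling a particle system with independent copies of its limit is the classical route to propagation of chaos \citep{sznitman1991}. \citet{mei2018} apply this coupling directly to SGD, and control the gradient noise by a martingale inequality. The chain of intermediate dynamics used by \citet{wu2023} follows \citet{mei2019}. More recent work aims at bounds that are uniform in time, under additional hypotheses \citep{guillin2026,glasgow2026}.

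\textbf{Multi-layer networks.} Describing the limiting weights as functions of their initial values goes back to \citet{sirignano2019} and to the ideal particles of \citet{araujo2019}. In the neuronal embedding framework \citep{nguyen2020,pham2021}, which \citet{wu2023} adopt, this description is derived from a more general one. We take it as the definition. Our layer-by-layer sampling estimate (Lemma \ref{lem:sample}) is a fixed-time version of estimates in \citep{araujo2019,pham2021}. For SGD, \citet{pham2021} already obtain a bound that does not involve the input dimension. The strategy for global convergence, based on full support and universal approximation, is also theirs, and the way we use Brouwer's theorem is taken from \citet{wu2023}.

\textbf{Momentum and stochastic approximation.} \citet{krichene2020} give an asymptotic mean-field analysis of the heavy ball method for two layers, and \citet{huffman2026} study the long-time behavior of a mean-field model of Adam. We know of no proof of the finite-width bounds for SHB other than the original one. Evaluating the noise of a scheme along the limiting trajectory is a familiar device in stochastic approximation; \citet{chizat2025} uses it for the forward and backward passes of deep ResNets. Our simplification comes from combining it with the summed form (\ref{eq:sumX}) of the momentum recursion, which lets us treat width, step size and data noise in one step.

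\section{Problem setup}\label{sec:setup}

\subsection{Network architecture}

The input is $x\in\R^D$. A two-layer network $W=(w_1,w_2)$ has weights $w_1(i)\in\R^D$ and $w_2(i)\in\R$, for $i\in[n]=\{1,\dots,n\}$. Writing $\A_1$ for the average over $i$, its output is
\begin{equation}\label{eq:f2}
f=\A_1\big[w_2\,\sigma_1(w_1^\top x)\big].
\end{equation}
A three-layer network $W=(w_1,w_2,w_3)$ has weights $w_1(i)\in\R^D$ and $w_2(i,j),w_3(j)\in\R$, for $i\in[n_1]$ and $j\in[n_2]$. Writing $\A_2$ for the average over $j$, we set
\begin{equation}\label{eq:f3}
h=\A_1\big[w_2\,\sigma_1(w_1^\top x)\big],\qquad f=\A_2\big[w_3\,\sigma_2(h)\big].
\end{equation}
We write $f(x;W)$ when the arguments matter. The smallest and largest widths are $n_{\min}$ and $n_{\max}$; both equal $n$ for two layers.

A \emph{coordinate} of $W$ is one weight, where the vector $w_1(i)$ counts as a single coordinate. We denote by $|\cdot|$ the Euclidean norm, and by $\|W\|_\infty$ the supremum of $|\cdot|$ over the coordinates. For a random vector $Z$, we put $\|Z\|_{L^p}=(\E|Z|^p)^{1/p}$.

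\subsection{Training algorithm}

Let $R(y,f)$ be the loss on a data point $z=(x,y)$. We use the same scaled gradient as \citet{wu2023}, and list its components layer by layer. For two layers, it is
\begin{equation}\label{eq:G2}
G(z;W)=\partial_2R(y,f)\,\Big(w_2\,\sigma_1'(w_1^\top x)\,x,\ \ \sigma_1(w_1^\top x)\Big),
\end{equation}
and for three layers it is
\begin{equation}\label{eq:G3}
G(z;W)=\partial_2R(y,f)\,\Big(q\,\sigma_1'(w_1^\top x)\,x,\ \ w_3\,\sigma_2'(h)\,\sigma_1(w_1^\top x),\ \ \sigma_2(h)\Big),
\qquad q=\A_2\big[w_2w_3\,\sigma_2'(h)\big].
\end{equation}
The samples $z_0,z_1,\dots$ are i.i.d.\ and independent of the initialization $X_0$, and we put $\bG(W)=\E_zG(z;W)$. Given a friction $\gamma\ge0$ and a step size $\eps>0$, the SHB iterates with zero initial momentum\footnote{The alternative convention $X_1=X_0$ delays the iterates by one step, and does not affect the results.} are
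\begin{equation}\label{eq:SHB}
X_{k+1}=X_k+(1-\gamma\eps)(X_k-X_{k-1})-\eps^2G(z_k;X_k),\qquad X_{-1}=X_0.
\end{equation}
As usual, the momentum parameter $1-\gamma\eps$ is taken to be non-negative. The last sentence of Appendix \ref{app:apriori} removes this restriction.

\subsection{Assumptions}

\begin{assumption}\label{ass:main}
There is a constant $K\ge1$ for which the following hold.
\begin{enumerate}[label=(A\arabic*)]
\item (Boundedness) The activation functions and their first two derivatives are bounded by $K$, and $|x|\le K$. The function $\partial_2R(y,\cdot)$ is bounded by $K$ and is $K$-Lipschitz.
\item (Initialization, two layers) The initial weights $(w_1(i),w_2(i))=(a_i,b_i)$ are i.i.d.\ with a law $\rho_0$ on $\R^D\times[-K,K]$.
\item\label{ass:init3} (Initialization, three layers) The initial weights $w_1(i)=a_i\sim\rho_0^1$, $w_2(i,j)=b_{ij}\sim\rho_0^2$ and $w_3(j)=c_j\sim\rho_0^3$ are all independent, and $\rho_0^2,\rho_0^3$ are supported in $[-K,K]$.
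\end{enumerate}
\end{assumption}

These conditions are among those of \citet{wu2023}.\footnote{They state the Lipschitz condition for $|\partial_2R|$. This is equivalent, because derivatives have the intermediate value property.} We do not need their sub-Gaussian condition on the first layer. Throughout, $T>0$ is a time horizon, and $C$ denotes a constant that depends only on $K,\gamma,T$ and may change between occurrences.

\section{Derivation of the mean-field limit}\label{sec:limit}

To pass to infinite width, we index the weights by initial values $a\in\R^D$ and $b,c\in[-K,K]$, which we call \emph{labels}. Formulas (\ref{eq:f2})--(\ref{eq:G3}) stay as they are, and only the meaning of the averages changes.

\textbf{Two-layer networks.} The weights are functions $w_1(a,b)$ and $w_2(a,b)$, and $\A_1$ integrates against $\rho_0$. The initial state is $W^0=(a,b)$.

\textbf{Three-layer networks.} The weights are functions $w_1(a)$, $w_2(a,b,c)$ and $w_3(c)$. The operator $\A_1$ integrates out $(a,b)$ against $\rho_0^1\times\rho_0^2$, and $\A_2$ integrates out $(b,c)$ against $\rho_0^2\times\rho_0^3$. Thus $h$ is a function of $c$, $q$ is a function of $a$, and $G(z;W)$ has the same form as $W$. The initial state is $W^0=(a,b,c)$.

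In both cases, the mean-field ODE is
\begin{equation}\label{eq:ODE}
\ddot W(t)+\gamma\dot W(t)=-\bG(W(t)),\qquad W(0)=W^0,\quad \dot W(0)=0,
\end{equation}
or, in integral form,
\begin{equation}\label{eq:int}
W(t)=W^0-\int_0^t\kappa(t-s)\,\bG(W(s))\,ds,\qquad \kappa(t)=\int_0^te^{-\gamma s}\,ds\in[0,t].
\end{equation}

\begin{theorem}\label{thm:exist}
Under Assumption \ref{ass:main}, the ODE (\ref{eq:ODE}) has a unique solution on $[0,\infty)$. For each $t$, the displacement $W(t)-W^0$ is a bounded continuous function of the labels.
\end{theorem}

For two layers, evaluating (\ref{eq:ODE}) at a random label $(a,b)\sim\rho_0$ gives exactly the equation of \citet{wu2023}. For three layers, they use a \emph{neuronal embedding}. This consists of probability spaces $\Omega_1,\Omega_2$ and functions $a(\omega_1)$, $b(\omega_1,\omega_2)$, $c(\omega_2)$ whose values on independent samples from $\Omega_1$ and $\Omega_2$ have the law in \ref{ass:init3}, for all widths. Their ODE is (\ref{eq:ODE}) for functions of $(\omega_1,\omega_2)$, with $\A_1=\E_{\omega_1}$ and $\A_2=\E_{\omega_2}$.\footnote{That formulation presupposes that the expectations exist and obey Fubini's theorem, and we use nothing more about it. Such properties are delicate for a continuum of independent variables \citep{hammond2006}. The question does not arise for labels.} The next statement serves only to translate our results into that language.

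\begin{proposition}\label{prop:embed}
On any neuronal embedding, the unique solution of the mean-field ODE is, almost surely, the solution of Theorem \ref{thm:exist} evaluated at $(a(\omega_1),b(\omega_1,\omega_2),c(\omega_2))$.
\end{proposition}

Both statements are proved in Appendix \ref{app:exist}.

\section{Convergence to the mean-field limit}\label{sec:conv}

Given infinite-width weights $W$, let $\pi W$ be the finite network obtained by evaluating them at the random initialization. Its weights are
\[
\big(w_1(a_i,b_i),\ w_2(a_i,b_i)\big)\qquad\text{or}\qquad\big(w_1(a_i),\ w_2(a_i,b_{ij},c_j),\ w_3(c_j)\big),
\]
for two and three layers respectively. In particular, $X_0=\pi W^0$. The distance between SHB and its limit is
\begin{equation}\label{eq:dist}
\dist_T=\sup_{t\in[0,T]}\big\|X_{\lfloor t/\eps\rfloor}-\pi W(t)\big\|_\infty .
\end{equation}
By Section \ref{sec:limit}, this is the quantity bounded in \citep{wu2023}.

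\subsection{Two-layer networks}

\begin{theorem}\label{thm:2L}
Let Assumption \ref{ass:main} hold, and let $n\ge2$ and $\delta>0$. With probability at least $1-e^{-\delta^2}$,
\[
\dist_T\le C\left(\frac1{\sqrt n}+\sqrt\eps\right)\left(\sqrt{\log n}+\delta\right).
\]
\end{theorem}

This implies \citep[Theorem 5.1]{wu2023}, where $\sqrt\eps$ is multiplied by the larger factor $\sqrt{D+\log n}+\delta$.\footnote{For width one, our proof gives both theorems with $\log2$ in place of the vanishing logarithm. Some such convention is also needed in the original statement: if $\sigma_1\equiv1$, $\partial_2R(y,f)=\tanh f$ and $b$ is a uniform sign, then the limit is at rest, whereas a single neuron moves by a distance of order one.}

\subsection{Three-layer networks}

\begin{theorem}\label{thm:3L}
Let Assumption \ref{ass:main} hold, and let $n_{\max}\ge2$ and $\delta>0$. With probability at least $1-e^{-\delta^2}$,
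\[
\dist_T\le C\left(\frac1{\sqrt{n_{\min}}}+\sqrt\eps\right)\left(\sqrt{\log n_{\max}}+\delta\right).
\]
\end{theorem}

This implies \citep[Theorem 5.2]{wu2023}, where $\sqrt\eps$ is multiplied by $\sqrt{D+\log n_1n_2}+\delta$. Hence neither the widths nor the step size have to scale with $D$. In both theorems, our constant is at most the exponential of a polynomial in $T$, while the original one is doubly exponential.

The two theorems have a common proof, given in Appendix \ref{app:conv}. Let $S_k$ be the gradient error accumulated along the limit up to step $k$. A deterministic estimate bounds $\dist_T$ by $C\eps$ plus $C$ times the average of $\|S_k\|_\infty$ over $k$. Each coordinate of $S_k$ has $L^p$ norm at most $C\sqrt p\,(n_{\min}^{-1/2}+\sqrt\eps)$. We then apply Markov's inequality with $p$ of order $\log n_{\max}+\delta^2$.

\section{Global convergence for three-layer networks}\label{sec:global}

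Write $\bG_2$ for the middle-layer component of $\bG$.

\begin{assumption}\label{ass:global}
The three-layer model has the following further properties.
\begin{enumerate}[label=(B\arabic*)]
\item\label{ass:ua} (Activations) The functions $x\mapsto\sigma_1(u^\top x)$, $u\in\R^D$, span a dense subspace of $L^2$ of the input law, and $\sigma_2'$ never vanishes.
\item\label{ass:supp} (Support) The support of $\rho_0^1$ is $\R^D$.
\item\label{ass:mode} (Mode of convergence) There are weights $(w_1^\infty,w_2^\infty,w_3^\infty)$, with $w_3^\infty\neq0$ on a set of positive probability, such that, as $t\to\infty$,
\begin{gather*}
\zeta(t):=\A_2\A_1\Big[|w_3(t)-w_3^\infty|+|w_3^\infty|\,|w_2(t)-w_2^\infty|+|w_3^\infty w_2^\infty|\,|w_1(t)-w_1^\infty|\Big]\to0,\\
\esssup\ \A_2\big|\bG_2(W(t))\big|\to0 .
\end{gather*}
\end{enumerate}
\end{assumption}

Condition \ref{ass:mode} may be imposed either on the labels or on a neuronal embedding, and the proof is the same in both cases. The hypotheses of \citet[Theorem 7.2]{wu2023} imply ours, since they require $\zeta(t)\to0$ with an extra factor $1+|w_3^\infty|$ inside the average.

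\begin{theorem}\label{thm:global}
Let Assumptions \ref{ass:main} and \ref{ass:global} hold, and let $R$ be convex in its second argument. Then
\[
\lim_{t\to\infty}\E_zR\big(y,f(x;W(t))\big)=\inf_{\hat y:\R^D\to\R}\E_zR\big(y,\hat y(x)\big).
\]
\end{theorem}

The original proof first shows that $w_1(t)$ is a function of $w_1(0)$, by comparison with a reduced dynamics. It then shows that this function is continuous, by a further Gronwall argument. Both facts are contained in Theorem \ref{thm:exist}. The remaining steps are given in Appendix \ref{app:global}.

\section{Discussion}\label{sec:disc}

The architecture enters the quantitative bounds in two places: the gradient is bounded and Lipschitz along the trajectories (Lemma \ref{lem:apriori}), and it nearly commutes with sampling (Lemma \ref{lem:sample}). These are the two properties to check for another model. \citet{wu2023} also discuss dropout-stability and connectivity as consequences of the quantitative bounds, and we have not revisited those deductions. Our argument does not give bounds that are uniform in time, and it leaves open whether condition \ref{ass:mode} can be removed.

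\begin{thebibliography}{99}

\bibitem[Ara\'ujo et~al.(2019)]{araujo2019}
D.~Ara\'ujo, R.~I. Oliveira, and D.~Yukimura.
A mean-field limit for certain deep neural networks.
arXiv:1906.00193, 2019.

\bibitem[Chizat(2025)]{chizat2025}
L.~Chizat.
The hidden width of deep ResNets: Tight error bounds and phase diagram.
arXiv:2509.10167, 2025.

\bibitem[Chizat and Bach(2018)]{chizat2018}
L.~Chizat and F.~Bach.
On the global convergence of gradient descent for over-parameterized models using optimal transport.
In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem[Glasgow and Bruna(2026)]{glasgow2026}
M.~Glasgow and J.~Bruna.
Uniform-in-time weak propagation-of-chaos in shallow neural networks.
arXiv:2605.22010, 2026.

\bibitem[Guillin et~al.(2026)]{guillin2026}
A.~Guillin, B.~Nectoux, and P.~Stos.
Uniform-in-time concentration in two-layer neural networks via transportation inequalities.
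arXiv:2603.01842, 2026.

\bibitem[Hammond and Sun(2006)]{hammond2006}
P.~J. Hammond and Y.~Sun.
Joint measurability and the one-way Fubini property for a continuum of independent random variables.
\emph{Proceedings of the American Mathematical Society}, 134:737--747, 2006.

\bibitem[Huffman and Cohen(2026)]{huffman2026}
E.~Huffman and A.~Cohen.
Long-time behavior of zero-noise mean-field Adam.
arXiv:2611.01658, 2026.

\bibitem[Krichene et~al.(2020)]{krichene2020}
W.~Krichene, K.~F. Caluya, and A.~Halder.
Global convergence of second-order dynamics in two-layer neural networks.
arXiv:2007.06852, 2020.

\bibitem[Mei et~al.(2018)]{mei2018}
S.~Mei, A.~Montanari, and P.-M. Nguyen.
A mean field view of the landscape of two-layer neural networks.
\emph{Proceedings of the National Academy of Sciences}, 115(33), 2018.

\bibitem[Mei et~al.(2019)]{mei2019}
S.~Mei, T.~Misiakiewicz, and A.~Montanari.
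Mean-field theory of two-layers neural networks: Dimension-free bounds and kernel limit.
In \emph{Conference on Learning Theory}, 2019.

\bibitem[Nguyen and Pham(2020)]{nguyen2020}
P.-M. Nguyen and H.~T. Pham.
A rigorous framework for the mean field limit of multilayer neural networks.
arXiv:2001.11443, 2020.

\bibitem[Pham and Nguyen(2021)]{pham2021}
H.~T. Pham and P.-M. Nguyen.
Global convergence of three-layer neural networks in the mean field regime.
In \emph{International Conference on Learning Representations}, 2021. arXiv:2105.05228.

\bibitem[Polyak(1964)]{polyak1964}
B.~T. Polyak.
Some methods of speeding up the convergence of iteration methods.
\emph{USSR Computational Mathematics and Mathematical Physics}, 4(5):1--17, 1964.

\bibitem[Sirignano and Spiliopoulos(2019)]{sirignano2019}
J.~Sirignano and K.~Spiliopoulos.
Mean field analysis of deep neural networks.
arXiv:1903.04440, 2019.

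\bibitem[Sznitman(1991)]{sznitman1991}
A.-S. Sznitman.
Topics in propagation of chaos.
In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}. Springer, 1991.

\bibitem[Wu et~al.(2023)]{wu2023}
D.~Wu, V.~Kungurtsev, and M.~Mondelli.
Mean-field analysis for heavy ball methods: Dropout-stability, connectivity, and global convergence.
\emph{Transactions on Machine Learning Research}, 2023. Theorem numbers refer to arXiv:2210.06819.

\end{thebibliography}

\appendix

\paragraph{Organization of the appendix.} Appendix \ref{app:apriori} collects the a-priori bounds, and Appendix \ref{app:exist} constructs the limit. Theorems \ref{thm:2L} and \ref{thm:3L} are proved in Appendix \ref{app:conv}, and Theorem \ref{thm:global} in Appendix \ref{app:global}. Appendix \ref{app:tech} proves the moment bound for independent sums.

\section{A-priori estimates}\label{app:apriori}

Put $B=K+K^2T^2$. We call $W$ \emph{admissible} if its last-layer weights are bounded by $B$ and, in the three-layer case, its middle-layer weights are bounded by $K+K^3BT^2$. The first layer is unrestricted. This definition and the next lemma apply to both finite and infinite widths.

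\begin{lemma}\label{lem:apriori}
Under Assumption \ref{ass:main}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item There is $L\ge1$, polynomial in $K$ and $T$, such that, for all $z$ and all admissible $W,W'$,
\[
\|G(z;W)\|_\infty\le L,\qquad \|G(z;W)-G(z;W')\|_\infty\le L\|W-W'\|_\infty .
\]
\item The iterates $X_k$ with $k\eps\le T$ are admissible, and so is every solution of (\ref{eq:int}) on $[0,T]$. The right-hand side of (\ref{eq:int}) maps admissible paths on $[0,T]$ to admissible paths.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first layer enters $G$ only through $\sigma_1(w_1^\top x)$ and $\sigma_1'(w_1^\top x)$, which are bounded by $K$ and $K^2$-Lipschitz in $w_1$. The other weights and $x$ are bounded. The gradient is built from these quantities by products, averages, and composition with $\sigma_2$, $\sigma_2'$ and $\partial_2R(y,\cdot)$. Each operation preserves the property of being bounded and Lipschitz in $W$, with polynomial constants.

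(ii) Suppose that a coordinate of the gradient is bounded by $\Lambda$ along a trajectory. Then the corresponding weight moves by at most $\Lambda T^2$. For (\ref{eq:int}), this holds because $\kappa\le T$. For (\ref{eq:SHB}), it holds because the $k$-th increment is at most $k\eps^2\Lambda$. Now the last-layer gradient is always bounded by $K^2$, and the middle-layer gradient by $K^3|w_3|$. Applying the observation to these two layers in turn proves all three claims.
\end{proof}

If $\gamma\eps>1$, the $k$-th increment is at most $(1+\gamma\eps)^kk\eps^2\Lambda$, so all the proofs remain valid, with larger constants, once $T^2$ is replaced by $T^2e^{\gamma T}$ in the definition of admissibility.

\section{Existence and uniqueness of the mean-field limit}\label{app:exist}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Let $\mathcal X$ be the set of admissible $W$ for which $W-W^0$ is bounded and continuous in the labels. It is complete for the distance $\|W-W'\|_\infty$. If $W\in\mathcal X$, then $\bG(W)$ is continuous in the labels, by dominated convergence. By Lemma \ref{lem:apriori}, the right-hand side of (\ref{eq:int}) therefore defines a map $\Phi$ from the space of continuous paths $[0,T]\to\mathcal X$ to itself. Take $\lambda=\sqrt{2L}$ and $d(W,W')=\sup_{t\le T}e^{-\lambda t}\|W(t)-W'(t)\|_\infty$. Since $\kappa(s)\le s$,
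\begin{equation}\label{eq:contr}
d(\Phi W,\Phi W')\le L\,d(W,W')\int_0^\infty se^{-\lambda s}\,ds=\tfrac12\,d(W,W').
\end{equation}
The contraction principle gives a solution with values in $\mathcal X$. Any other solution is admissible and within $LT^2$ of $W^0$, by Lemma \ref{lem:apriori}. As (\ref{eq:contr}) does not use continuity in the labels, the two solutions coincide. Finally, $T$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:embed}]
Let $\varphi$ be a bounded measurable function of the labels, and put $\psi=\varphi-\A_1\varphi$. By the defining property of an embedding,
\[
\E_{\omega_2}\Big(\E_{\omega_1}\psi\big(a(\omega_1),b(\omega_1,\omega_2),c(\omega_2)\big)\Big)^2=\E\big[\psi(a_1,b_{11},c_1)\,\psi(a_2,b_{21},c_1)\big]=0,
\]
since the two factors are independent and centered given $c_1$. Thus $\E_{\omega_1}$ acts almost surely as $\A_1$ on functions of the labels. By symmetry, $\E_{\omega_2}$ acts as $\A_2$. Applying this to $h$, $f$ and $q$, we see that the composed solution satisfies (\ref{eq:int}) on the embedding. Uniqueness follows from Lemma \ref{lem:apriori} and (\ref{eq:contr}), with essential suprema in place of suprema.
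\end{proof}

\section{Convergence to the mean-field limit}\label{app:conv}

Let $N=\lfloor T/\eps\rfloor$, $Y(t)=\pi W(t)$ and $g(t)=\pi\bG(W(t))$. We write $W_k,Y_k,g_k$ for the values at time $k\eps$, and define
\[
S_k=\eps\sum_{l=0}^k\big(G(z_l;Y_l)-g_l\big),\qquad 0\le k<N.
\]

\subsection{Bound between the SHB dynamics and the mean-field ODE}

\begin{lemma}\label{lem:stab}
For every realization of the data and of the initialization, $\dist_T\le C\eps\big(1+\sum_{k<N}\|S_k\|_\infty\big)$.
\end{lemma}

\begin{proof}
Summing (\ref{eq:SHB}) over the steps $0,\dots,k$ gives
\begin{equation}\label{eq:sumX}
X_{k+1}-X_k=-\gamma\eps(X_k-X_0)-\eps^2\sum_{l=0}^kG(z_l;X_l).
\end{equation}
Likewise, integrating (\ref{eq:ODE}) gives $\dot Y(t)=-\gamma(Y(t)-X_0)-\int_0^tg(s)\,ds$. By (\ref{eq:int}) and Lemma \ref{lem:apriori}, we have $\|\dot W\|_\infty\le LT$ on $[0,T]$. Hence $\|\ddot Y\|_\infty\le C$, and $g$ is bounded by $L$ and $C$-Lipschitz. Replacing $\dot Y(k\eps)$ by a difference quotient and the integral by a Riemann sum, we obtain, for $k<N$,
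\begin{equation}\label{eq:sumY}
Y_{k+1}-Y_k=-\gamma\eps(Y_k-X_0)-\eps^2\sum_{l=0}^kg_l+r_k,\qquad \|r_k\|_\infty\le C\eps^2 .
\end{equation}
The difference of (\ref{eq:sumX}) and (\ref{eq:sumY}) is
\[
X_{k+1}-Y_{k+1}=(1-\gamma\eps)(X_k-Y_k)-\eps^2\sum_{l=0}^k\big(G(z_l;X_l)-G(z_l;Y_l)\big)-\eps S_k-r_k .
\]
Let $d_k=\max_{l\le k}\|X_l-Y_l\|_\infty$. As $G$ is $L$-Lipschitz and $(k+1)\eps\le T$,
\[
d_{k+1}\le\big(1+(\gamma+LT)\eps\big)\,d_k+\eps\|S_k\|_\infty+C\eps^2 .
\]
Starting from $d_0=0$, this yields $d_N\le e^{(\gamma+LT)T}\big(\eps\sum_{k<N}\|S_k\|_\infty+CT\eps\big)$. It remains to note that $\dist_T\le d_N+LT\eps$.
\end{proof}

\subsection{Bound on the sampling error}

\begin{lemma}\label{lem:sample}
Fix a data point $z$, deterministic admissible infinite-width weights $W$, and an even integer $p\ge2$. Every coordinate of $G(z;\pi W)-\pi G(z;W)$ has $L^p$ norm at most $C\sqrt{p/n_{\min}}$.
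\end{lemma}

\begin{proof}
We put a hat on the quantities computed in the finite network $\pi W$. For two layers, (\ref{eq:G2}) shows that each coordinate is at most $C|\hat f-f|$. Since $\hat f$ is an average of $n$ independent bounded variables with mean $f$, Lemma \ref{lem:moment} gives the claim.

For three layers, (\ref{eq:G3}) shows that it suffices to bound $\hat h_j-h(c_j)$, $\hat f-f$ and $\hat q_i-q(a_i)$ in $L^p$, for fixed $i,j$. Given $c_j$,
\[
\hat h_j=\frac1{n_1}\sum_{i=1}^{n_1}w_2(a_i,b_{ij},c_j)\,\sigma_1\big(w_1(a_i)^\top x\big)
\]
is an average of independent bounded variables with mean $h(c_j)$. Hence $\|\hat h_j-h(c_j)\|_{L^p}\le C\sqrt{p/n_1}$, by Lemma \ref{lem:moment}. Next, consider
\[
\hat f=\frac1{n_2}\sum_{j=1}^{n_2}w_3(c_j)\,\sigma_2(\hat h_j),\qquad
\hat q_i=\frac1{n_2}\sum_{j=1}^{n_2}w_2(a_i,b_{ij},c_j)\,w_3(c_j)\,\sigma_2'(\hat h_j).
\]
By the triangle inequality, replacing every $\hat h_j$ with $h(c_j)$ changes these averages by at most $C\sqrt{p/n_1}$ in $L^p$. After the replacement, and given $a_i$, the summands of each average are independent and bounded, with means $f$ and $q(a_i)$ respectively. Lemma \ref{lem:moment} bounds the remaining errors by $C\sqrt{p/n_2}$.
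\end{proof}

\subsection{Proof of Theorems \ref{thm:2L} and \ref{thm:3L}}

\begin{proof}
If $\eps>T$, then $\dist_T\le LT^2\le C\sqrt\eps$ and we are done. Assume $\eps\le T$, and put $\eta=n_{\min}^{-1/2}+\sqrt\eps$. Let $M\le3n_{\max}^2$ be the number of coordinates of the network, and let $p$ be the smallest even integer with $p\ge\log M+\delta^2$. We split
\[
S_k=\eps\sum_{l=0}^k\big(G(z_l;\pi W_l)-\pi G(z_l;W_l)\big)+\eps\sum_{l=0}^k\pi\big(G(z_l;W_l)-\bG(W_l)\big),
\]
and recall that the $W_l$ are deterministic. Fix a coordinate. Conditioning on the data and applying Lemma \ref{lem:sample} to each summand, we bound the first term by $CT\sqrt{p/n_{\min}}$ in $L^p$. Given the initialization, the summands of the second term are independent, centered and bounded by $2L$. Lemma \ref{lem:moment} bounds that term by $2L\eps\sqrt{2p(k+1)}\le C\sqrt{p\eps}$.

Each coordinate of $S_k$ thus has $L^p$ norm at most $C\sqrt p\,\eta$. Bounding the maximum of the $p$-th powers by their sum, and using $M\le e^p$, we get
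\[
\E\|S_k\|_\infty^p\le M\,(C\sqrt p\,\eta)^p\le(eC\sqrt p\,\eta)^p .
\]
Lemma \ref{lem:stab} and the triangle inequality in $L^p$ now give $\|\dist_T\|_{L^p}\le C\sqrt p\,\eta$, because $N\eps\le T$ and $\eps\le\sqrt{T\eps}$. By Markov's inequality,
\[
\Pr\big[\dist_T>eC\sqrt p\,\eta\big]\le e^{-p}\le e^{-\delta^2}.
\]
Since $p\le\log M+\delta^2+2\le7\log n_{\max}+\delta^2$, both theorems follow.
\end{proof}

\section{Global convergence of the mean-field ODE}\label{app:global}

We use Brouwer's theorem: a continuous map from a closed ball of $\R^D$ to itself has a fixed point.

\begin{lemma}\label{lem:support}
Under Assumption \ref{ass:main} and \ref{ass:supp}, the law of $w_1(t)$ has full support for every finite $t$.
\end{lemma}

\begin{proof}
Fix $u\in\R^D$. By Theorem \ref{thm:exist}, the map $a\mapsto u+a-w_1(t,a)$ is continuous and bounded, so it sends a large closed ball into itself. A fixed point satisfies $w_1(t,a)=u$. Thus $w_1(t,\cdot)$ is continuous and onto. The preimage of a non-empty open set is then non-empty and open, and has positive $\rho_0^1$-measure.
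\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
Let $h_t,f_t$ be given by (\ref{eq:f3}) for $W(t)$. For large $t$, we have $\zeta(t)<\infty$, while $w_2(t)$ and $w_3(t)$ are bounded. Hence $w_3^\infty$ is integrable, and $\A_1|w_2^\infty|<\infty$ almost everywhere on $\{w_3^\infty\ne0\}$. Define $h_\infty$ by (\ref{eq:f3}) on this set and as $0$ elsewhere, and then define $f_\infty$ by (\ref{eq:f3}). On the same set,
\[
|h_t-h_\infty|\le K^2\A_1\big[|w_2(t)-w_2^\infty|+|w_2^\infty|\,|w_1(t)-w_1^\infty|\big].
\]
Consequently, for $\varphi\in\{\sigma_2,\sigma_2'\}$ and uniformly in $x$,
\[
\A_2\big|w_3(t)\varphi(h_t)-w_3^\infty\varphi(h_\infty)\big|\le K^3\zeta(t)\to0 .
\]
The choice $\varphi=\sigma_2$ shows that $f_t\to f_\infty$ uniformly. Put $\Delta_t=\partial_2R(y,f_t)\,w_3(t)\,\sigma_2'(h_t)$, and define $\Delta_\infty$ in the same way. The choice $\varphi=\sigma_2'$ then shows that $\A_2|\Delta_t-\Delta_\infty|\to0$ uniformly in $z$. Therefore, for every $u\in\R^D$,
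\[
F_t(u):=\A_2\big|\E_z[\Delta_t\,\sigma_1(u^\top x)]\big|\longrightarrow F_\infty(u).
\]

The function $F_t$ is continuous, and $F_t(w_1(t))=\A_2|\bG_2(W(t))|$ by (\ref{eq:G3}). By Lemma \ref{lem:support}, the essential supremum in \ref{ass:mode} equals $\sup_uF_t(u)$. It follows that $F_\infty\equiv0$. We can thus fix a second-layer neuron at which $w_3^\infty\ne0$ and $\E_z[\Delta_\infty\sigma_1(u^\top x)]=0$ for all $u\in\mathbb Q^D$, hence for all $u\in\R^D$ by continuity. With $m(x)=\E[\partial_2R(y,f_\infty(x))\mid x]$, this reads
\[
\E_x\big[m(x)\,\sigma_2'(h_\infty(x))\,\sigma_1(u^\top x)\big]=0\qquad\text{for all }u\in\R^D .
\]
By \ref{ass:ua}, the bounded function $m\,\sigma_2'(h_\infty)$ vanishes almost surely, and so does $m$. For any predictor $\hat y$, convexity now gives
\[
\E\big[R(y,\hat y(x))-R(y,f_\infty(x))\mid x\big]\ge m(x)\big(\hat y(x)-f_\infty(x)\big)=0 .
\]
Hence $f_\infty$ minimizes the risk. The risk of $f_t$ converges to that of $f_\infty$, because $R(y,\cdot)$ is $K$-Lipschitz and $f_t\to f_\infty$ uniformly.
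\end{proof}

\section{A technical lemma}\label{app:tech}

The following bound and its counting proof are classical.

\begin{lemma}\label{lem:moment}
Let $Z_1,\dots,Z_m$ be independent centered random vectors in a Euclidean space, with $|Z_i|\le\Lambda$. For every even integer $p\ge2$,
\[
\|Z_1+\dots+Z_m\|_{L^p}\le\Lambda\sqrt{2pm}.
\]
\end{lemma}

\begin{proof}
Write $p=2r$. If $r>m$, the trivial bound $\Lambda m$ suffices. Otherwise, expand
\[
\E|Z_1+\dots+Z_m|^{2r}=\sum_{i_1,\dots,i_{2r}}\E\big[\langle Z_{i_1},Z_{i_2}\rangle\cdots\langle Z_{i_{2r-1}},Z_{i_{2r}}\rangle\big].
\]
A term vanishes if some index occurs exactly once. Every other term involves at most $r$ distinct indices and is at most $\Lambda^{2r}$. The number of such terms is at most $\binom mr r^{2r}\le(emr)^r\le(2pm)^r$.
\end{proof}

\end{document}
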